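# Gaussian fluctuations of the overlaps in diluted models on the Nishimori line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayes-optimal inference on a sparse Poisson hypergraph. The signal is i.i.d. on a finite alphabet, the edges carry any finite-output channel with positive transition probabilities, and the sites receive Gaussian side information of strength $h>0$. We prove that the overlap array has Gaussian fluctuations of order $N^{-1/2}$, for all $h$ outside a set whose Lebesgue measure in any bounded interval vanishes as $N\to\infty$. The limit law is identified along every sequence of volumes for which the law of one posterior marginal converges. No high-temperature, convexity or uniqueness assumption is made.

## 1 Introduction

Once the order parameter of a mean-field model is known to concentrate, one asks for the size and the law of its fluctuations. For the Curie–Weiss magnetization the answer is due to Ellis and Newman [12]. The overlap of the Sherrington–Kirkpatrick model has Gaussian fluctuations at high temperature [13], a result recently extended to the de Almeida–Thouless region [15].

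On the Nishimori line [17] the Gibbs measure is a Bayes posterior, and replica symmetry persists in the ordered phase. Camilli, Contucci and Mingione [4] proved a central limit theorem for the overlap array of the fully connected model at non-critical points, either below the threshold or for asymmetric priors. Their proof rests on a formula for the pressure, on the sharp concentration estimate of [10], and on cavity equations that close on a finite linear system.

In *diluted* models each spin takes part in a bounded mean number of interactions. Examples are the Viana–Bray and diluted $p$-spin glasses, censored block models and low-density generator matrix codes. The order parameter is now a probability measure, and its cavity equation is infinite dimensional and may have several solutions. The variational formula of [7] requires a convexity hypothesis; see [9] for the difficulties that arise without it.

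Montanari [16] showed that, under side information, the posterior marginals asymptotically satisfy the cavity equations. Barbier and Panchenko [2] proved that a suitable perturbation makes all multi-overlaps concentrate. Their bound on the overlap variance, averaged over the perturbation, is at best of order $N^{-1/3}$. The fluctuation results closest to ours, for the Viana–Bray overlaps [14] and for the free energy of random factor graphs [6], concern the phase in which the marginals are trivial.

Here we prove the central limit theorem for the full overlap array at every connectivity and for every positive channel. We need Gaussian side information of strength $h>0$, and we exclude a set of values of $h$ of vanishing measure. Under the same conditions, the empirical measure of the marginals has Gaussian fluctuations of order $N^{-1/2}$.

The proof does not solve the model. It has three steps.

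1. The linearized cavity map preserves convexity. Hence differentiability of the limiting overlap in $h$ forces stability of the fixed point that the system selects, against perturbations that respect the Nishimori identities. It follows that the susceptibility is carried by short distances.
2. Perturbations that violate the identities are treated separately. We show that a zero mode would make the noise in the cavity equation vanish, and that this is impossible.
3. Thermal Laplace transforms of overlaps correspond to small shifts of the side information. These shifts are contiguous, so the fluctuations of the marginals determine the law of the whole array.

Section 2 defines the model and states the results. Section 3 develops the cavity estimates and proves stability. Section 4 treats the empirical measure, and Section 5 treats an arbitrary number of replicas. Two proofs are deferred to the Appendix.

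## 2 Definitions and main result

Fix integers $\kappa,k\ge2$ and $\alpha>0$. We identify the spin values with the set $\Omega$ of basis vectors of $\mathbb R^\kappa$, and laws on $\Omega$ with points of the simplex $\Delta$. Fix a prior $P\in\Delta$ with positive entries. Fix also a channel $Q(\ell\mid\eta)$ from $\Omega^k$ to a finite set of labels, with $Q(\ell\mid\eta)>0$ for all $\ell,\eta$.

The signal $x=(x_1,\dots,x_N)$ has i.i.d. entries of law $P$. Each ordered $k$-tuple of distinct sites carries an independent Poisson$(\alpha N^{1-k})$ number of edges. The *data* consist of this hypergraph, of conditionally independent labels $\ell_e\sim Q(\cdot\mid x_e)$, and of

$$y_i=hx_i+\sqrt h\,z_i,\qquad z_i\ \text{i.i.d. }\mathcal N(0,I_\kappa).$$

The posterior is the Gibbs measure

$$\langle F\rangle=\frac1{\mathcal Z}\sum_{\sigma\in\Omega^N}F(\sigma)\prod_iP(\sigma_i)e^{y_i\cdot\sigma_i-h/2}\prod_eQ(\ell_e\mid\sigma_e).$$

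For example, take uniform Ising spins, labels $\ell=\pm1$ and $Q\propto e^{\beta\ell\sigma_1\cdots\sigma_k}$. A gauge transformation gives the diluted $\pm J$ spin glass on its Nishimori line, in a Gaussian field whose mean equals its variance.

Let $\sigma^1,\sigma^2,\dots$ be replicas and set $\sigma^0=x$. The Nishimori identities say that $\sigma^0,\sigma^1,\dots$ are i.i.d. given the data. We write

$$q_{ab}=\frac{\sigma^a\cdot\sigma^b}{N},\qquad m_i=\langle\sigma_i\rangle,\qquad A_{ij}=\frac{\partial m_i}{\partial y_j},\qquad \mu_N=\frac1N\sum_i\delta_{(x_i,m_i)}.$$

Thus $A$ is the posterior covariance matrix. Euclidean and Frobenius norms are denoted by $|\cdot|$, and $\|A\|$ is the operator norm. Let $q_N(h)=\mathbb E\langle q_{12}\rangle=\mathbb E|m_1|^2$.

If we realize $y$ as $hx+B_h$ with $B$ a Brownian motion, then $m$ is a martingale in $h$ with diffusion matrix $A$ (see [11]). This gives the standard identities

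$$\frac{d}{dh}\frac{\mathbb E\log\mathcal Z}{N}=\frac{q_N}2,\qquad q_N'=\sum_j\mathbb E|A_{1j}|^2. \tag{1}$$

It also shows that $\mathbb Ef(m_1)$ is non-decreasing in $h$ for convex $f$, and that

$$|\mathbb Ef(m_1(h'))-\mathbb Ef(m_1(h))|\le C\|f\|_{C^2}\,|q_N(h')-q_N(h)|. \tag{2}$$

Call a sequence of volumes *convergent* if the law of $m_1$ converges for every rational $h>0$. Every sequence has a convergent subsequence. Along a convergent sequence there is a non-decreasing function $\bar q$ such that $q_N(h)\to\bar q(h)$ at its continuity points. At those points, by (2) and the identity $\mathbb E[x_1\mid m_1]=m_1$, the law of $(x_1,m_1)$ tends to a limit $\pi_h$.

Call $h>0$ *regular* if $\bar q$ is differentiable at $h$ and $q_N'(h)\to\bar q'(h)$.

**Theorem 1.** *Along any convergent sequence the following hold.*

*(a) $q_N'\to\bar q'$ in Lebesgue measure on bounded intervals.*

*(b) If $h$ is regular, then for every $n$, under $\mathbb E\langle\cdot\rangle$,*

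$$\Big(\sqrt N\big(q_{ab}-\bar q(h)\big)\Big)_{0\le a<b\le n}\xrightarrow{\ \mathcal D\ }\Big(\sqrt{c_0}\,G+\sqrt{c_1}\,(G_a+G_b)+\sqrt{\bar q'(h)}\,G_{ab}\Big)_{0\le a<b\le n}.$$

*Here $G,G_a,G_{ab}$ are independent standard Gaussians and $\bar q'(h)>0$. For a given model, the constants $c_0,c_1\ge0$ depend only on $h$ and $\pi_h$. They are given in (16).*

**Remark.** By (a), every subsequence has a further subsequence along which almost every $h$ is regular. Hence the Lévy–Prokhorov distance between the two sides of (b) tends to zero in measure in $h$, with no regularity hypothesis. By the same argument, along the *full* sequence of volumes, the distance from the law of $(\sqrt Nq_{ab})$ to the set of Gaussian laws tends to zero in measure.

Let $d(i,j)$ be the hypergraph distance and put

$$\tau_N(r)=\mathbb E\sum_{j:\,d(1,j)\ge r}|A_{1j}|^2.$$

Let $\mathcal B=C^{\kappa+2}(\Omega\times\Delta)$, with dual norm $\|\cdot\|_*$.

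**Theorem 2.** *Along a convergent sequence, let $h$ be regular.*

*(a) There are $C<\infty$ and $\theta<1$ such that $\lim_N\tau_N(r)\le C\theta^r$ for all $r$.*

*(b) Let $X_N=\sqrt N(\mu_N-\pi_h)$. Then $\|X_N\|_*$ is bounded in probability, and $(X_N(\varphi))_{\varphi\in\mathcal B}$ converges in finite-dimensional distributions to a centered Gaussian field.*

Part (b) covers the thermal averages of all multi-overlaps, and the squared error $|x-m|^2/N$ of the Bayes estimator.

## 3 Methods and preliminary results

Constants $C,c$ may depend on the model and on $h$, but not on $N$.

### 3.1 Properties of the cavity measure

Give each edge an independent uniform mark, and generate its label from the mark and the spins. The model is then a function of independent variables. The *block* of site $j$ consists of $(x_j,z_j)$ and of the marked edge processes on the tuples containing $j$. Let $\mathbb E_j$ be the expectation over this block. A superscript $(j)$ or $(I)$ denotes a quantity computed after deleting the site $j$, or the set of sites $I$, together with the incident edges.

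The $\mathbb E_j$ are commuting orthogonal projections, and $\|(1-\mathbb E_j)F\|_2\le\|F-F^{(j)}\|_2$. We use two consequences:

$$\operatorname{Var}F\le\sum_j\|(1-\mathbb E_j)F\|_2^2, \tag{3}$$

$$\Big\|\sum_i(1-\mathbb E_i)V_i\Big\|_2^2\le\sum_i\|V_i\|_2^2+\sum_{i\ne j}\|(1-\mathbb E_j)V_i\|_2^2. \tag{4}$$

The first is the Efron–Stein inequality. For the second, apply $(1-\mathbb E_i)(1-\mathbb E_j)$ to both factors of the $(i,j)$ cross term, which leaves it unchanged, and use Cauchy–Schwarz. The same proof works for the projections that integrate only $z_j$.

The event that all sites of $I$ are isolated has probability at least $e^{-\alpha k|I|}$ and is independent of the system without $I$. On this event the two systems have the same posterior outside $I$. Bounds in expectation and convergence in probability therefore transfer to cavity systems. We call this the *isolation argument*.

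Set

$$\omega_N=\frac1N+\inf_{r\ge0}\Big\{\sqrt{\tau_N(r)/N}+\mathbb P\big(d(1,2)\le r\big)\Big\},$$

and recall that $\mathbb P(d(1,2)\le r)\le C_r/N$.

**Lemma 3.** *For every $r\ge0$,*

$$\mathbb E\sum_{j:\,d(1,j)>r}|m_1-m_1^{(j)}|^2\le C\tau_N(r),\qquad \mathbb E|m_1-m_1^{(2)}|\le C\omega_N. \tag{5}$$

*For any fixed set of sites $J$, the expected total variation distance between the posterior law of $\sigma_J$ and the product of its marginals is at most $C^{|J|}\omega_N$.*

*Proof.* Fix $i$ and $J$. Let $\langle\cdot\rangle_0$ be the Gibbs measure with $y_J$ set to zero, and put

$$\nu=\sum_{\eta\in\Omega^J}\big|\big\langle(\sigma_i-\langle\sigma_i\rangle_0)\mathbf 1_{\sigma_J=\eta}\big\rangle_0\big|.$$

This quantity does not depend on $z_J$. We claim that

$$\nu^2\le C^{|J|}\,\mathbb E_{z_J}\sum_{l\in J}|A_{il}|^2. \tag{6}$$

Let $\bar m=\mathbb E_{z_J}m_i$ and $n_\eta=\langle(\sigma_i-\bar m)\mathbf 1_{\sigma_J=\eta}\rangle_0$. Then $\nu\le2\sum_\eta|n_\eta|$ and

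$$m_i-\bar m=\frac{\sum_\eta n_\eta e^{y_J\cdot\eta}}{\langle e^{y_J\cdot\sigma_J}\rangle_0}.$$

On the cube $[0,1]^{\kappa|J|}$, the denominator is at most $e^{|J|}$ and the density of $y_J$ given $x$ is at least $c^{|J|}$. The Gram matrix of the functions $e^{y_J\cdot\eta}$ on this cube is a tensor power of a fixed positive definite matrix. Hence $\mathbb E_{z_J}|m_i-\bar m|^2\ge c^{|J|}\sum_\eta|n_\eta|^2$, and the Gaussian Poincaré inequality gives (6).

Reweighting $\langle\cdot\rangle_0$ by a positive function $w(\sigma_J)$ moves the mean of $\sigma_i$ by at most $\nu\max w/\min w$. It multiplies $\nu$ by at most $2\max w/\min w$.

Apply this in the system without $j$, with $i=1$ and $J$ the set of neighbours of $j$. Both $m_1$ and $m_1^{(j)}$ arise from reweightings with

$$\max w/\min w\le C^{\deg j}\exp\Big(2\sum_{l\in J}|y_l|\Big).$$

Therefore

$$\mathbb E_{z_J}|m_1-m_1^{(j)}|^2\le C^{\deg j}\,\mathbb E_{z_J}\sum_{l\in J}|A^{(j)}_{1l}|^2.$$

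If $d(1,j)>r$, all $l\in J$ satisfy $d^{(j)}(1,l)\ge r$. The edges at $j$ are independent of the cavity system, and $\mathbb E[C^{\deg j}\mathbf 1_{l\in J}]=O(1/N)$. Summing over $j$ and using the isolation argument proves the first bound in (5). The second follows by Cauchy–Schwarz.

For the last assertion, decouple the sites of $J$ one at a time. Each step costs at most a constant times the reweighted $\nu$. Bound it by (6) when all mutual distances in $J$ exceed $r$. The complementary event has probability at most $|J|^2\,\mathbb P(d(1,2)\le r)$. ∎

### 3.2 The cavity map and concentration

For a law $\mu$ on $\Omega\times\Delta$, define $\Phi_h(\mu)$ as follows. Draw a root spin $x\sim P$, a field $y=hx+\sqrt hz$, and a Poisson$(\alpha k)$ number of edges. In each edge the root occupies a uniform position, and the other positions receive independent *inputs* $(x_l,m_l)\sim\mu$. Draw the labels from $Q$ given the spins. Let $w_e(\eta)$ be the average of $Q(\ell_e\mid\cdot)$ when the root has spin $\eta$ and the other spins are independent with laws $m_l$. Then $\Phi_h(\mu)$ is the law of $(x,m)$, where

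$$m=\Theta(y+H),\qquad H=\log P+\sum_e\log w_e,\qquad \Theta(u)_\eta=\frac{e^{u_\eta}}{\sum_{\eta'}e^{u_{\eta'}}}. \tag{7}$$

**Lemma 4.** *The map $\Phi_h$ is Lipschitz in $\|\cdot\|_*$. For every law $\pi$ there is a linear operator $T$ with $\pi(T\psi)=0$ and $\|T\psi\|_{C^p}\le C_p\|\psi\|_\infty$ for all $p$, such that*

$$\big|(\Phi_h(\mu')-\Phi_h(\mu))(\psi)-(\mu'-\mu)(T\psi)\big|\le C\|\psi\|_\infty\|\mu'-\mu\|_*\big(\|\mu-\pi\|_*+\|\mu'-\pi\|_*\big). \tag{8}$$

*In particular, $T$ is compact on $\mathcal B$.*

*Proof.* Given the degree $d$, the expectation of $\psi$ has the form $\int K_d\,d\mu^{\otimes(k-1)d}$. The Gaussian average of $\psi(x,\Theta(y+H))$ has $H$-derivatives of order $p$ bounded by $C_p\|\psi\|_\infty$. Each $m_l$ enters a single term $\log w_e$, which is smooth because $Q>0$. So the derivatives of $K_d$ in any one or two inputs obey bounds of the same form, uniformly in $d$.

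Define $T_\mu\psi$ by freezing one input and integrating the others against $\mu$, then summing over the frozen input, averaging over $d$, and subtracting the $\mu$-mean. This is the derivative of $\Phi_h(\cdot)(\psi)$ at $\mu$ along segments. Replacing one input at a time gives

$$\|T_\mu\psi-T_\pi\psi\|_{\mathcal B}\le C\|\psi\|_\infty\|\mu-\pi\|_*.$$

Integration along the segment from $\mu$ to $\mu'$ proves the lemma with $T=T_\pi$. ∎

The next lemma is a version of the concentration results of [2, 16] that needs no additional perturbation in its statement. It is proved in the Appendix.

**Lemma 5.** *At a continuity point $h$ of $\bar q$, we have $\omega_N\to0$, and $\|\mu_N-\pi_h\|_*\to0$ in probability.*

Let $I=\{j:d(1,j)<r\}$. The *$r$-ball* of site 1 consists of the edges meeting $I$, their labels, the signal at all sites within distance $r$, and $y_I$. Up to isomorphism it converges in total variation to a Poisson hypertree.

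Given the ball, the system without $I$ is a cavity system conditioned on finitely many boundary spins. Apply Lemmas 3 and 5, exchangeability and the isolation argument. They show that the cavity law of the boundary spins converges in distribution to $\bigotimes_lm_l$, with the $m_l$ independent and distributed as $\pi_h(\cdot\mid x_l)$.

We call the hypertree with this boundary condition the *tree model*. Posterior averages inside the ball are continuous functions of the cavity law of the boundary, also after deleting a site of $I$. They therefore converge in law, conditionally on the ball, to their tree values. In particular,

$$\Phi_h(\pi_h)=\pi_h,\qquad \mathbb E\sum_{l:\,d(1,l)=j}|A_{1l}|^2\longrightarrow\chi_j, \tag{9}$$

where $\chi_j$ is the corresponding expectation in the tree model.

### 3.3 Stability of the fixed point

From now on $\bar q$ is differentiable at $h$, $\pi=\pi_h$, and $T$ is the operator of Lemma 4 at $\pi$.

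Call $\mu$ *calibrated* if $\mathbb E_\mu[x\mid m]=m$. For such $\mu$ we have $\mu(\psi)=\mu(\hat\psi)$, where

$$\hat\psi(m)=\sum_{\eta\in\Omega}m(\eta)\psi(\eta,m).$$

The law $\pi$ is calibrated. For a function $f$ of $m$ alone, set $Sf=\widehat{Tf}$. The operator $S$ is compact on $C^{\kappa+2}(\Delta)$.

With calibrated inputs, (7) is a true posterior mean. So the output is calibrated and its mean is $P$. Differentiating along calibrated segments gives

$$\widehat{T\psi}=S\hat\psi,\qquad Sf=0\ \text{ for affine }f. \tag{10}$$

Moreover, *$S$ preserves convexity*. To see this, let $\nu,\nu'$ be calibrated, with $m$-marginals a point mass and a two-point law of the same mean. Inputs drawn from $(1-\varepsilon)\pi+\varepsilon\nu'$ carry more information than inputs drawn from $(1-\varepsilon)\pi+\varepsilon\nu$. The second output is thus a conditional expectation of the first. For convex $f$, Jensen's inequality and differentiation at $\varepsilon=0$ give $\nu'(Sf)\ge\nu(Sf)$. This is the linearization of the usual monotonicity of density evolution [18].

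Put

$$v(m)=\operatorname{diag}(m)-mm^{\mathsf T},\qquad \rho(f)=\frac12\int\operatorname{tr}(v\,\nabla^2f\,v)\,d\pi,\qquad f_0(m)=|m|^2.$$

By Itô's formula, $\rho(f)$ is the derivative of $\Phi_{h+t}(\pi)(f)$ at $t=0$.

In the tree model, raise the side information to $h+t$ at all sites of depth $j$. The law at the root becomes $\Phi_h^j(\Phi_{h+t}(\pi))$. Differentiate its $f_0$-moment at $t=0$, once as in (1) and once by (8). This gives

$$\chi_j=\rho(S^jf_0). \tag{11}$$

**Proposition 6.** *The spectral radius of $S$ is less than one, and $\bar q'(h)=\sum_{j\ge0}\chi_j$.*

*Proof.* Let $t\downarrow0$ with $h+t$ a continuity point, and put $D_t=(\pi_{h+t}-\pi)/t$. By (2) and differentiability, $\|D_t\|_*\le C$. Also $D_t(f)\ge0$ for convex $f$. Write

$$\pi_{h+t}-\pi=\big[\Phi_{h+t}(\pi_{h+t})-\Phi_h(\pi_{h+t})\big]+\big[\Phi_h(\pi_{h+t})-\Phi_h(\pi)\big].$$

Use Itô's formula for the first bracket and (8) for the second. This yields $D_t(f)=\rho(f)+D_t(Sf)+o(1)$. Iterating,

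$$\bar q'(h)=\sum_{j<r}\chi_j+\lim_{t\downarrow0}D_t(S^rf_0). \tag{12}$$

The last term is non-negative because $S^rf_0$ is convex. Hence $\chi_j\to0$.

Suppose that $Sf=\lambda f$ for a complex function $f$ and some $|\lambda|\ge1$. For $C$ large, the functions $Cf_0\pm\operatorname{Re}f$ and $Cf_0\pm\operatorname{Im}f$ are convex, and so are their images under $S^j$. For every unit vector $u$ this gives

$$\int|u^{\mathsf T}v\,\nabla^2f\,v\,u|\,d\pi\le\int|u^{\mathsf T}v\,\nabla^2(S^jf)\,v\,u|\,d\pi\le4C\chi_j\longrightarrow0.$$

The $m$-marginal of $\pi$ has full support, because of the Gaussian field in (7). In the interior of $\Delta$, the range of $v(m)$ is the whole tangent space. So $f$ is affine, and (10) gives $f=0$.

Since $S$ is compact, its spectral radius is less than one. Letting $r\to\infty$ in (12) concludes the proof. ∎

*Proof of Theorems 1(a) and 2(a).* By (1) and (9),

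$$0\le\tau_N(r)=q_N'(h)-\sum_{j<r}\chi_j+o(1).$$

Together with (11) and Proposition 6, this proves Theorem 2(a). It also gives $\liminf q_N'(h)\ge\bar q'(h)\ge\chi_0>0$ at every point of differentiability. Thus $(\bar q'-q_N')_+\to0$ in $L^1_{\rm loc}$ by dominated convergence.

Inside a bounded interval, choose a finite union $U$ of intervals whose endpoints are continuity points of $\bar q$. We can arrange that $U$ misses Lebesgue measure at most $\varepsilon$ and carries mass at most $\varepsilon$ of the singular part of $d\bar q$. Since $\int_Uq_N'\to\int_Ud\bar q$, we obtain $\limsup\int_U|q_N'-\bar q'|\le\varepsilon$. This proves Theorem 1(a). ∎

In Sections 4 and 5, $h$ is regular. Theorem 2(a) then implies

$$\omega_N=o(N^{-1/2}),\qquad \mathbb E\|A\|^2=o(N). \tag{13}$$

For the second bound, split $A$ at distance $r$. The far part has expected squared Frobenius norm $N\tau_N(r)$. The near part has operator norm at most a constant times the largest size of an $r$-ball. That size is polylogarithmic in every $L^p$, because all degrees are at most $\log N$ outside an event of probability smaller than any power of $N$.

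## 4 Proof of Theorem 2

It remains to prove part (b). We use the following fact about random continuous linear functionals $\Lambda$ on $C^1(\Omega\times\Delta)$. If $\mathbb E|\Lambda(\psi)|\le K\|\psi\|_{C^1}$ for all $\psi$, then $\mathbb E\|\Lambda\|_*\le CK$. Indeed, extend $\psi\in\mathcal B$ to a torus of dimension $\kappa-1$. Its Fourier coefficients at frequency $p$ are $O(|p|^{-\kappa-2})$, while the corresponding modes have $C^1$ norm $O(|p|)$.

Define the *noise* of the cavity equation by

$$\zeta_N(\psi)=\frac1{\sqrt N}\sum_i(1-\mathbb E_i)\psi(x_i,m_i).$$

By (4) and (5), $\|\zeta_N(\psi)\|_2\le C\|\psi\|_{C^1}$. Hence $\mathbb E\|\zeta_N\|_*\le C$.

**Lemma 7.** $\ \mathbb E\big\|\sqrt N\big(\mu_N-\Phi_h(\mu_N)\big)-\zeta_N\big\|_*\to0$.

*Proof.* Up to total variation $O(1/N)$, site $i$ has a Poisson$(\alpha k)$ number of edges, whose other endpoints are independent, uniform and distinct. Replace the cavity law of these endpoints by the product of its marginals. This changes $m_i$ by at most $C^{\deg i}$ times the total variation distance between the two laws.

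After this replacement, $(x_i,m_i)$ has conditional law $\Phi_h(\mu_N^{(i)})$, up to the same $O(1/N)$ error. Lemma 3 and the isolation argument give

$$\mathbb E\sup_{\|\psi\|_{C^1}\le1}\big|\mathbb E_i\psi(x_i,m_i)-\Phi_h(\mu_N^{(i)})(\psi)\big|\le C\omega_N.$$

By (5), we also have $\mathbb E\|\mu_N^{(i)}-\mu_N\|_*\le C\omega_N$. Use the Lipschitz property of $\Phi_h$, average over $i$, and apply (13). ∎

Proposition 6 controls only the calibrated directions. For the others we need an a priori estimate, which is a leave-one-out form of Stein's unbiased risk identity (compare [3]). Let $\hat\mu_N$ be the calibrated measure given by $\hat\mu_N(\psi)=\mu_N(\hat\psi)$.

**Lemma 8.** $\ \mathbb E\|\mu_N-\hat\mu_N\|_*\le C/\sqrt N$.

*Proof.* It suffices to show $\mathbb E\,\mu_N(\psi)^2\le C/N$ when $\hat\psi=0$ and $\|\psi\|_{C^1}\le1$. Write $m_i=\Theta(y_i+H_i)$, where $H_i$ is a function of the data other than $y_i$. Define $g_i\in\mathbb R^\kappa$ by

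$$g_i(\eta)=\mathbb E_z\,\psi\big(\eta,\Theta(h\eta+\sqrt hz+H_i)\big).$$

Then $\mathbb E_{z_i}\psi(x_i,m_i)=g_i\cdot x_i$. Since $hx_i=y_i-\sqrt hz_i$,

$$\sum_i\psi(x_i,m_i)=\frac1h\sum_ig_i\cdot y_i+\sum_i(1-\mathbb E_{z_i})\Big[\psi(x_i,m_i)-\frac{g_i\cdot z_i}{\sqrt h}\Big].$$

The Gaussian laws corresponding to different $\eta$ have square-integrable relative densities. Cauchy–Schwarz therefore gives $|\nabla_{y_j}g_i|^2\le C\,\mathbb E_{z_i}|A_{ij}|^2$ for $j\ne i$. By (4) and the Gaussian Poincaré inequality, the last sum has second moment at most $CN(1+q_N')\le CN$.

The left side has mean zero given the data, and the first sum on the right is a function of the data. So the second moment of the left side is at most that of the last sum. ∎

**Proposition 9.** *The operator $1-T$ is invertible on $\mathcal B$.*

*Proof.* By compactness, it suffices to show that $\psi=T\psi$ implies $\psi=0$. By (10), $\hat\psi=S\hat\psi$, so Proposition 6 gives $\hat\psi=0$. Consequently both $\hat\mu_N$ and $\Phi_h(\hat\mu_N)$ annihilate $\psi$.

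Apply (8) to $\hat\mu_N$ and $\mu_N$. With Lemmas 5 and 8, it yields

$$\Phi_h(\mu_N)(\psi)=\mu_N(\psi)+o_{\mathbb P}(N^{-1/2}).$$

By Lemma 7, $\zeta_N(\psi)\to0$ in probability. Being bounded in $L^2$, it also tends to zero in $L^{3/2}$.

Let $\gamma(x_1,y_1)$ be bounded and centered. For $j\ne i$, the variable $\gamma(x_j,y_j)$ does not depend on block $i$. Hence, by Hölder's inequality,

$$\mathbb E\big[\psi(x_1,m_1)\gamma(x_1,y_1)\big]=\mathbb E\Big[\zeta_N(\psi)\,\frac1{\sqrt N}\sum_j\gamma(x_j,y_j)\Big]\longrightarrow0.$$

Passing to the tree model, we find that $\mathbb E[\psi(x,\Theta(y+H))\mid x,y]$ is constant. By continuity this holds for every $y\in\mathbb R^\kappa$.

Given $x$, the vector $H-\log P$ is independent of $y$ and compound Poisson. Its law is a convolution exponential $\exp_*(\alpha k(\nu_x-\delta_0))$, where $\nu_x$ is the law of one term $\log w_e$. This law has a convolution inverse, the finite signed measure $\exp_*(-\alpha k(\nu_x-\delta_0))$. Therefore $\psi$ is constant, and $\hat\psi=0$ forces $\psi=0$. ∎

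Let $R=(1-T)^{-1}$. By Lemma 7, (8) and (9),

$$\|X_N\circ(1-T)-\zeta_N\|_*\le o_{\mathbb P}(1)+C\|X_N\|_*\|\mu_N-\pi\|_*.$$

Since $\|\mu_N-\pi\|_*\to0$ in probability, $\|X_N\|_*$ is bounded in probability, and

$$X_N(\varphi)=\zeta_N(R\varphi)+o_{\mathbb P}(1). \tag{14}$$

For $s\in\mathbb R$, let $F^s$ denote the value of $F$ after the shift $z\mapsto z+sx/\sqrt{hN}$, that is, $y\mapsto y+sx/\sqrt N$. The shifted law has a density with second moment $e^{s^2/h}$. So convergence to zero in probability survives the shift.

**Lemma 10.** *For $\psi\in\mathcal B$, the variable $\zeta_N(\psi)$ converges in law to a centered Gaussian. Its variance $\Gamma(\psi)$ depends on the sequence of volumes only through $\pi$. Moreover, in probability,*

$$\zeta_N(\psi)^s-\zeta_N(\psi)\longrightarrow sL(\psi),\qquad L(\psi)=\int x\cdot v(m)\nabla_m\psi(x,m)\,d\pi.$$

The proof is in the Appendix. Theorem 2(b) follows from (14), Lemma 10 and linearity in $\varphi$. ∎

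## 5 Proof of Theorem 1

It remains to prove part (b). Apply (14) and Lemma 10 to $\varphi=x\cdot m$ and to $\varphi=f_0$. In probability,

$$\frac{x\cdot(m^s-m)}{\sqrt N}\to\beta s,\qquad\frac{|m^s|^2-|m|^2}{\sqrt N}\to2c_1s, \tag{15}$$

and $X_N(f_0)$ converges in law to $\mathcal N(0,c_0)$, where

$$\beta=L(R[x\cdot m]),\qquad c_1=\tfrac12L(Rf_0),\qquad c_0=\Gamma(Rf_0). \tag{16}$$

**Step 1: $\beta-c_1=\bar q'(h)$.** Put $f^\sharp(x,m)=f(m)+(x-m)\cdot\nabla f(m)$. Differentiating $\hat\psi$ shows that $\psi=\hat\psi^{\,\sharp}$ if and only if

$$\sum_\eta m(\eta)\nabla_m\psi(\eta,m)=0.$$

The operator $T$ preserves this condition. Indeed, draw the spin of the frozen input from $m$, and differentiate in its reported marginal at $m$. The derivative of the root marginal is a function of the observations and of the reported marginals. Given these, $\nabla_m\psi$ at the root has mean zero.

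With (10), it follows that $Tf^\sharp=(Sf)^\sharp$. Hence $Rf_0^\sharp=\sum_j(S^jf_0)^\sharp$, and the series converges in $\mathcal B$ by Proposition 6 and Lemma 4. Calibration gives $L(f^\sharp)=2\rho(f)$. Since $f_0^\sharp=2x\cdot m-|m|^2$,

$$\beta-c_1=\tfrac12L(Rf_0^\sharp)=\sum_j\chi_j=\bar q'(h).$$

**Step 2: response to one replica.** Let $M_{aa}=\beta$ and $M_{ab}=c_1$ for $a\ne b$. We claim that, in probability,

$$\frac1{\sqrt N}\,\sigma^a\cdot\Big(m\big(y+s\sigma^b/\sqrt N\big)-m(y)\Big)\longrightarrow M_{ab}\,s. \tag{17}$$

By exchangeability we may take $b=0$. The case $a=0$ is (15). For $a\ne0$, put $w=m^s-m=N^{-1/2}\int_0^sA^tx\,dt$. Cauchy–Schwarz gives

$$|w|^2\le\Big|\int_0^s\|A^t\|\,dt\Big|\,\frac{|x\cdot w|}{\sqrt N}=o_{\mathbb P}(\sqrt N).$$

Here we used (13), (15) and the $L^2$ bound on the shifted density. Now write

$$\sigma^a\cdot w=\tfrac12\big(|m^s|^2-|m|^2\big)-\tfrac12|w|^2+(\sigma^a-m)\cdot w.$$

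Given $x$ and the data, the last term is centered, with variance at most $\|A\||w|^2=o_{\mathbb P}(N)$. This proves (17).

**Step 3: simultaneous shifts are contiguous.** Write $u^a=\sigma^a-m$. For $\mathbf s\in\mathbb R^n$ put

$$\delta=\frac1{\sqrt N}\sum_{a<n}s_a\sigma^a,\qquad\Lambda(\mathbf s)=\log\big\langle e^{\delta\cdot u^n}\big\rangle,$$

where only $\sigma^n$ is averaged. The function $\Lambda$ is convex and non-negative, and

$$\partial_a\Lambda(\mathbf s)=N^{-1/2}\,\sigma^a\cdot\big(m(y+\delta)-m(y)\big).$$

By (17) and monotonicity of the derivative, $\Lambda$ converges in probability to $\beta s_a^2/2$ on each coordinate axis. Thus $\sigma^a\cdot u^b/\sqrt N$ is bounded in probability for $a\neq b$. By convexity, so is $\Lambda(\mathbf s)$ for every $\mathbf s$.

Given the labelled hypergraph and $\sigma^0,\dots,\sigma^{n-1}$, the density of $y$ is proportional to

$$D(y)=\exp\Big(-\frac{|y|^2}{2h}+y\cdot\sum_{a<n}\sigma^a\Big)\,\mathcal Z(y)^{1-n}.$$

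A direct computation gives

$$\log\frac{D(y)}{D(y+\delta)}=\frac{|\delta|^2}{2h}+(n-1)\Lambda(\mathbf s)+\sum_{b<n}\frac{s_b}{\sqrt N}\Big[\frac{\sigma^b\cdot(y-h\sigma^b)}h-\sum_{a<n,\,a\ne b}\sigma^b\cdot u^a\Big].$$

By the Nishimori identities, $\sigma^b\cdot(y-h\sigma^b)/\sqrt N$ has law $\mathcal N(0,h)$. So every term on the right is bounded in probability. For any event $E$ and any $K$,

$$\mathbb P(E\text{ occurs after the shift})\le e^K\,\mathbb P(E)+\mathbb P\big(D(y)>e^KD(y+\delta)\big).$$

Hence statements that hold with probability tending to one still do so after the shift $y\mapsto y+\delta$.

**Step 4: the array.** By Step 3 we may apply (17) successively, shifting along one replica at a time. This gives $\nabla\Lambda(\mathbf s)\to M\mathbf s$, and then $\Lambda(\mathbf s)\to\frac12\mathbf s^{\mathsf T}M\mathbf s$ by convexity. Therefore, given the data and $\sigma^0,\dots,\sigma^{n-1}$, the law of $(\sigma^a\cdot u^n/\sqrt N)_{a<n}$ converges in probability to $\mathcal N(0,M)$. As $M$ is positive semidefinite for every $n$, we have $c_1\ge0$.

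Apply this with $p$ additional replicas in the conditioning. The average of $\sigma^a\cdot u^n/\sqrt N$ over these replicas differs from $m\cdot u^n/\sqrt N$ by a variable with second moment $q_N'/p$. Let $N\to\infty$ and then $p\to\infty$. Given the data and the earlier replicas, the variables

$$\frac{m\cdot u^n}{\sqrt N},\qquad\frac{u^a\cdot u^n}{\sqrt N}\quad(a<n)$$

converge to independent centered Gaussians, with variances $c_1$ and $\beta-c_1=\bar q'(h)$ respectively.

By induction on $n$, given the data, all the variables $m\cdot u^a/\sqrt N$ and $u^a\cdot u^b/\sqrt N$ with $a<b$ converge jointly to independent Gaussians with these variances. Finally,

$$\sqrt N\big(q_{ab}-\bar q(h)\big)=X_N(f_0)+\frac{m\cdot u^a+m\cdot u^b+u^a\cdot u^b}{\sqrt N}.$$

The first term is a function of the data and converges in law to $\mathcal N(0,c_0)$. The theorem follows. ∎

## 6 Conclusions and perspectives

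At regular points, the overlaps of diluted models have the same three-parameter Gaussian structure as in the fully connected model of [4]. The three parts come from the disorder, from single replicas and from pairs of replicas. The variance of the last part is the slope of the limiting overlap. Whichever solution of the cavity equation the system selects, it is non-degenerate for almost every $h$.

We have not proved that every point of differentiability of $\bar q$ is regular, nor that the full sequence of volumes is convergent. The proof uses $h>0$ and $Q>0$ throughout, so zero field and hard constraints are not covered. Neither is the ordinary stochastic block model, where absent edges carry information and add a mean-field term to the cavity map.

## A Intermediate results for the proof of Theorem 2

### A.1 Proof of Lemma 5

Raise the side information from $h$ to $h+t$, and compare the posterior mean with the best update that is linear in the new observation. Since $\|A\|\le N$,

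$$N\big(q_N(h+t)-q_N(h)\big)\ge\mathbb E\operatorname{tr}\big[tA^2(1+tA)^{-1}\big]\ge\frac{t\,\mathbb E|A|^2}{1+tN}.$$

Letting $N\to\infty$ and then $t\downarrow0$ gives $q_N'=o(N)$. Hence $\omega_N\to0$ and $\mathbb E\|A\|=o(N)$. For bounded $\psi$ it follows that

$$\mathbb E\,\mu_N(\psi-\hat\psi)^2\le C\,\mathbb E\|A\|/N\to0.$$

It remains to show that $\mu_N(f)$ concentrates for continuous $f(m)$.

Observe the first $j$ spins through an additional channel $W$ with binary output and positive entries. Denote the resulting quantities by a superscript $[j]$. For $j\le n=\lfloor\varepsilon N\rfloor$, the pressure changes by at most $C\varepsilon$, uniformly in $h$. By the martingale property and convexity of the pressure,

$$\frac{\mathbb E|m^{[j]}-m|^2}N=\frac{\mathbb E|m^{[j]}|^2}N-q_N(h)\le q_N(h+\sqrt\varepsilon)-q_N(h)+C\sqrt\varepsilon.$$

On the other hand,

$$\frac1n\log\frac{\mathcal Z^{[n]}}{\mathcal Z}=\frac1n\sum_{j\le n}\log\big(W(\ell_j\mid\cdot)\cdot m_j^{[j-1]}\big).$$

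Deleting site $i$ changes either log-partition function by at most $C(1+|y_i|+\deg i)$. So the left side concentrates, by (3).

By symmetry of the sites $j,\dots,N$, we may replace $m_j^{[j-1]}$ by $m_j$ on the right. The $L^1$ error vanishes as $N\to\infty$ and then $\varepsilon\to0$. Conditional independence of the new labels, exchangeability and the first paragraph show that the resulting average is $\mu_N(f_W)+o_{L^1}(1)$. Here

$$f_W(m)=\mathcal E\big(W(1\mid\cdot)\cdot m\big),\qquad\mathcal E(u)=u\log u+(1-u)\log(1-u).$$

Thus $\mu_N(f_W)$ concentrates.

The functions $f$ for which $\mu_N(f)$ concentrates form a closed subspace of $C(\Delta)$. It contains $\mathcal E(u+t\,w\cdot m)$ for $u\in(0,1)$, $w\in\mathbb R^\kappa$ and small $t$. Differentiating in $t$ shows that it contains every power of $w\cdot m$, hence every polynomial. The unit ball of $\mathcal B$ is relatively compact in the uniform norm, so convergence in $\|\cdot\|_*$ follows. ∎

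### A.2 Proof of Lemma 10

For a family $U=(U_i)$ write $\zeta[U]=N^{-1/2}\sum_i(1-\mathbb E_i)U_i$. Put $W_i=\psi(x_i,m_i)$, and let $b_r(i)$ be the number of sites within distance $r$ of $i$. For $i\ne j$, a union bound over the edges at $i$ gives

$$\mathbb E_i\mathbf 1_{d(i,j)\le r}\le C\,b_r^{(i)}(j)/N\le C\,b_r(j)/N. \tag{18}$$

**Local approximation.** Let $V_i$ be the conditional expectation of $\psi$ at the root of the tree model, given that its $r$-ball is the $r$-ball of $i$. Set $V_i=0$ if that ball is not a tree. This function of the ball does not depend on $N$. Put $U_i=W_i-V_i$.

Apply (3) conditionally on the ball, using the unrevealed parts of the blocks of the sites $j$ with $d(1,j)\ge r$. By (5), Theorem 2(a) and convergence to the tree model,

$$\limsup_N\|U_1\|_2^2\le C\theta^r. \tag{19}$$

This is a form of endogeny in the sense of [1]. By (4),

$$\|\zeta[U]\|_2^2\le\|U_1\|_2^2+\mathbb E\sum_{j\ne1}|U_1-U_1^{(j)}|^2.$$

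Split the sum at a distance $r_0<r$.

For $d(1,j)>r_0$, the terms $|W_1-W_1^{(j)}|^2$ contribute at most $C\tau_N(r_0)$. The difference $V_1-V_1^{(j)}$ vanishes unless $d(1,j)\le r$. In the tree model it is the conditional expectation of $W_1-W_1^{(j)}$ given the ball, because deleting $j$ only cuts off a branch. Balls that are not trees contribute $o(1)$. By Jensen's inequality and convergence to the tree model of depth $r+1$, these terms also contribute at most $C\theta^{r_0}+o(1)$.

For $d(1,j)\le r_0$, use $|U_1-U_1^{(j)}|^2\le2U_1^2+2(U_1^{(j)})^2$. By (18) and the isolation argument, the contribution is at most

$$C\,\mathbb E\big[b_{r_0}(1)U_1^2\big]\le C_{r_0}\|U_1\|_2.$$

Choosing $r_0$ large and then $r$ large makes $\limsup_N\|\zeta[U]\|_2$ arbitrarily small, by (19).

We may further set $V_i=0$ when $b_r(i)>K$. By (4), the squared error is at most $C\,\mathbb E[b_r(1)\mathbf 1_{b_r(1)>K}]$, which is small for large $K$. Hence, for every $\varepsilon>0$, there is a truncated local function $V$ with

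$$\limsup_N\big(\|\zeta_N(\psi)-\zeta[V]\|_2+\|W_1-V_1\|_2\big)\le\varepsilon. \tag{20}$$

It is bounded, as are its first two derivatives in the fields $y_l$. Write $F_i=(1-\mathbb E_i)V_i$ and $F=\sum_iF_i$.

**Convergence of the variance.** We have $\mathbb EF^2/N=\mathbb EF_1^2+(N-1)\mathbb EF_1F_2$. Each term expands into expectations of products of two values of $V$, computed in systems that differ by resampling at most the blocks 1 and 2.

Because of the truncation, each such expectation is a finite sum over the intersection patterns of two balls. A pattern contributes a rational function of $N$ times $\exp(-\alpha N^{1-k}p(N))$. Here $p(N)$ counts the inspected tuples and is a polynomial of degree at most $k-1$. Thus $\mathbb EF^2/N$ is meromorphic in $1/N$ near zero. It is bounded by (4), so it has a limit $\Gamma_V$.

**Gaussian limit.** We use Stein's argument for conditionally centered sums, as in [8]; see also [5]. Let $F^{(j)}=\sum_{i\ne j}(1-\mathbb E_i)V_i^{(j)}$, and define $F^{(j,l)}$ similarly.

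Deleting $j$ changes $V_i$ only if $d(i,j)\le r$. The double difference of $V_i$ in $j$ and $l$ vanishes unless both sites lie within distance $r$ of $i$. By (18) and the bound on the maximal degree, the three quantities

$$|F-F^{(l)}|,\qquad\sum_{i\ne l}|F_i-F_i^{(l)}|,\qquad\sum_{j\ne l}\big|F-F^{(j)}-F^{(l)}+F^{(j,l)}\big|$$

are polylogarithmic in $N$ in every $L^p$.

Let $Y=\sum_iF_i(F-F^{(i)})$. Since $\mathbb E_iF_i=0$, we have $\mathbb EY=\mathbb EF^2$. The preceding bounds and (3) give $\operatorname{Var}Y\le N^{1+o(1)}$. So $Y/N\to\Gamma_V$ in $L^2$. For $\phi_N(t)=\mathbb Ee^{\mathrm itF/\sqrt N}$, Taylor's formula now gives

$$\phi_N'(t)=\frac{\mathrm i}{\sqrt N}\sum_j\mathbb E\Big[F_j\big(e^{\mathrm itF/\sqrt N}-e^{\mathrm itF^{(j)}/\sqrt N}\big)\Big]=-t\,\Gamma_V\,\phi_N(t)+o(1),$$

uniformly on compact sets. Hence $\zeta[V]$ converges in law to $\mathcal N(0,\Gamma_V)$.

By (20), the numbers $\sqrt{\Gamma_V}$ form a Cauchy family as $\varepsilon\to0$. Therefore $\zeta_N(\psi)$ converges to a centered Gaussian of variance $\Gamma(\psi)=\lim\Gamma_V$. The functions $V$ were built from the tree model, so this variance depends on the sequence only through $\pi$.

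**Response to the shift.** Let $\partial=\sum_lx_l\cdot\nabla_{y_l}$. Each $V_i$ depends on at most $K$ fields, so $|\partial^2F|\le CN$. Consequently

$$\frac{F^s-F}{\sqrt N}=s\,\frac{\partial F}N+O(N^{-1/2}).$$

By (3) and (18), $\operatorname{Var}(\partial F)=O(N)$. In the expectation of $\partial F_i$ the terms with $l\ne i$ cancel. Gaussian integration by parts then gives

$$\frac{\mathbb E\,\partial F}N=\mathbb E\big[x_1\cdot\nabla_{y_1}V_1\big]=h^{-1/2}\,\mathbb E\big[(x_1\cdot z_1)V_1\big].$$

By (20), replacing $V_1$ by $W_1$ costs $O(\varepsilon)$. Integrating by parts again, with $A_{11}=v(m_1)$, shows that the resulting expression tends to $L(\psi)$.

The shifted density is bounded in $L^2$, so the approximation of $\zeta_N(\psi)$ in (20) holds in $L^1$ after the shift, with error $C_s\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
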